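# Why Late Layers Can Be Grafted: A Tunnel Theorem for $\ell_{1,2}$-Regularized Tanh Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The late layers of a trained convolutional neural network (CNN) are often nearly interchangeable: one can be grafted onto another by a linear map, and the error made at the joint shrinks in the following layers. We derive this behavior from the $\ell_{1,2}$-regularized objective, whose infinite-width limit is convex in the feature distributions. We consider tanh networks with cross-entropy loss, sufficiently small regularization, and balanced classes that the first few layers can separate with a margin. The later layers may be fully connected, or circular convolutions with average pooling. For every near-global minimizer, the features converge to binary codes of the label, with an error bound that halves at each layer. Their amplitude and Gram matrix do not depend on the inputs. Consequently, the surplus layers can be replaced by one linear map, late layers of different solutions can be grafted, and perturbations are halved at each layer down to an explicit floor. The optimal value also forgets the data exponentially fast in depth. The bounds hold at finite width, and require width and optimization accuracy exponential in the number of layers they cover.

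## 1 Introduction

Gu, Zhang, Fang, Lee and Zhang [1] showed that the landscape of an infinitely wide CNN with the $\ell_{1,2}$ regularizer is convex in the feature distributions of its hidden layers. They also compared trained networks by *grafting*, which feeds one network's features to the upper part of another through a fitted linear map. Two of their observations are not explained by convexity. First, the last five to seven layers of VGG-16 can be grafted onto each other, even across different layer indices [1, Section G.1]. Second, the error introduced by a graft decreases as it moves toward the output [1, Fig. 2(c)].

Related behavior has since been reported widely. A network tends to solve its task in an initial block of layers and then carry the answer through a long *tunnel* [5]. Within-class variation often decays geometrically with the layer index [6]. To our knowledge, such decay has not been derived for the minimizers of a deep nonlinear network on general separable data.

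In this paper, we solve the model of [1] in the deep regime, for tanh activations and under Assumption 1 below. The key idea is that the regularizer makes the signal available at one layer grow at most like the *square root* of the signal at the previous layer. A loss of a factor $\Lambda$ in the early layers therefore costs at most $\Lambda^{2^{-q}}$ after $q$ more layers. The difficulty of the task is paid for early, where it is cheap, and every late layer must transmit the signal almost perfectly. We show that near-perfect transmission determines the form of the features.

This gives three results. The optimal value is close to that of a scalar problem which does not involve the inputs (Theorem 1). The features of every near-minimizer converge geometrically to binary label codes (Theorem 2). The resulting tunnel can be removed or grafted, and it filters out errors (Theorem 3). These are statements about the landscape: we do not analyze a training algorithm.

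**Notations.** We write $\psi=\tanh$ and $[K]=\{1,\dots,K\}$. The matrix $P=I-\mathbf 1\mathbf 1^\top/K$ centers vectors in $\mathbb R^K$, and $e_y$ is a standard basis vector. The average over the channels of layer $\ell$ is $\langle\cdot\rangle_\ell$. The positive constants $c,c_0,C$ depend only on the number of classes and the two regularization parameters. They do not depend on the depth, the widths or the data.

## 2 Related Work

### 2.1 Features in the Late Layers

**Neural collapse** Papyan, Han and Donoho [7] found that last-layer features concentrate on a simplex of class means. For two classes, collapse in several layers is optimal in a model whose input features are free variables [9]. With many classes, depth can favor other solutions in such models [10, 11]. For networks that read the data, last-layer collapse has been proved with a deep linear head [12], and at global optima of increasingly deep regularized ResNets and transformers [13].

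**Evolution across layers** The closest result on geometric decay is that of Wang et al. [14], for deep linear networks and nearly orthogonal data. Jacot [15] showed that under weight decay most layers of a very deep ReLU network are approximately low-dimensional, with an additional condition for the statement on features. We identify the features at each late layer of a nonlinear network, with an explicit rate, for any number of balanced classes.

**Grafting** Grafting is also known as model stitching [3, 4]. Alignment between different solutions has been proved for deep linear networks [16], for minimum-norm parameterizations of shallow networks [17], and under minimality conditions [18]. The attenuation of injected noise was observed by Arora et al. [8], whose generalization bounds depend on it.

### 2.2 Convex Formulations

The $\ell_{1,2}$ regularizer and its convex reformulation are due to Fang et al. [2], and [1] extended them to CNNs. We use an idea from [2]: changing the population sizes of neurons changes the regularizer without changing the function. Our lower bound on cross-entropy is the Jensen argument familiar from neural collapse [19].

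## 3 Basics

Let $(x,y)\sim\mathcal D$, where the entries of $x$ lie in $[-1,1]$ and $y$ is uniform on $[K]$, $K\ge2$. The distribution $\mathcal D$ can be a training set or a population.

Layer $\ell$ has $m^{(\ell)}$ channels and a finite set of spatial positions. Let $m$ be the smallest hidden width, and let $h_k^{(0)}$ be the input channels. For $\ell\in[L]$,

$$v_j^{(\ell)}=\frac1{m^{(\ell-1)}}\sum_k\sum_{S\in\mathcal S_\ell}w^{(\ell)}_{jkS}\,Sh_k^{(\ell-1)},\qquad h_j^{(\ell)}=\psi(v_j^{(\ell)}),\qquad f=\big\langle u\operatorname{avg}h\big\rangle_L .$$

Here $u_j\in\mathbb R^K$, and $\operatorname{avg}$ is the spatial average. The finite nonempty set $\mathcal S_\ell$ contains one linear map on positions for each kernel entry, namely a shift composed with any pooling. We require that these maps do not increase the maximum norm.

For a channel $k$ in layer $\ell<L$, put $a_k=\frac1{m^{(\ell+1)}}\sum_{j,S}|w^{(\ell+1)}_{jkS}|$. In layer $L$, put $a_k=\|u_k\|_2$. The objective of [1] is

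$$Q(\theta)=J(\theta)+\lambda\sum_{\ell=1}^LR_\ell+\lambda_uR_{L+1},\qquad R_{\ell+1}=\langle a^2\rangle_\ell, \tag{1}$$

where $\lambda,\lambda_u>0$ and we take $J$ to be the expected cross-entropy.

A *code* is a vector $s\in\{\pm1\}^K$ with $|\mathbf 1^\top s|\le1$. Let $\mathcal C$ be the set of codes. They maximize $\|Ps\|_2$ among sign vectors. The maximum $\kappa$ satisfies $\kappa^2=K$ for even $K$ and $\kappa^2=K-1/K$ for odd $K$. Define

$$G=\frac1{|\mathcal C|}\sum_{s\in\mathcal C}ss^\top,\qquad\text{so that}\qquad G_{yy}=1,\quad G_{yy'}=1-\frac{\kappa^2}{K-1}\ \ (y\ne y').$$

**Assumption 1.** There are $\ell_0\in[L]$, $n$ and $B\ge1$ such that the following hold.

1. Some network with the architecture of the first $\ell_0$ layers has, for each $s\in\mathcal C$, a channel in layer $\ell_0$ with $s(y)\,v_s\ge1$ almost surely at every position. This network has its own widths, all at most $n$ (input included), and its channels satisfy $\frac1{m^{(\ell-1)}}\sum_{k,S}|w_{jkS}|\le B$.
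2. For $\ell>\ell_0$, the maps in $\mathcal S_\ell$ have nonnegative entries, preserve constants, and preserve the spatial average.
3. $\lambda\lambda_u\le1/(60K)$.

We set $\Lambda=nB^2$.

**Remark 1.** For fully connected networks with an input coordinate equal to one, the first condition holds with $\ell_0=2$ whenever the classes have disjoint compact supports. This follows from uniform approximation of continuous functions by one-hidden-layer networks [20]. It includes every balanced labeling of finitely many distinct inputs. The second condition covers fully connected layers and circular convolutions with average pooling. The third ensures that the zero network is not optimal.

The proofs also apply to the continuous CNN of [1], with channel averages replaced by integrals and $1/m=0$.

## 4 Landscape Characterization

Let $t_*\approx1.0887$ be the positive solution of $\sinh2t=4t$. Equivalently, $t_*\psi'(t_*)/\psi(t_*)=1/2$.

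### 4.1 The Optimal Value

Define

$$H(M)=\begin{cases}M\psi(t_*)^2/t_*,&0\le M\le t_*,\\ \psi(M)^2,&M\ge t_*,\end{cases}\qquad \Psi(U)=\log\Big(1+(K-1)e^{-\kappa U/(K-1)}\Big).$$

Given budgets $R_1,\dots,R_{L+1}\ge0$, let

$$A_1=\sqrt{R_1},\qquad A_{\ell+1}=\Phi_\ell(A_\ell),\qquad \Phi_\ell(M)=\sqrt{R_{\ell+1}H(M)}. \tag{2}$$

Let $Q^\circ$ be the minimum of $\Psi(A_{L+1})+\lambda\sum_{\ell\le L}R_\ell+\lambda_uR_{L+1}$ over all budgets. It depends only on $K,L,\lambda,\lambda_u$.

**Theorem 1.** *Under Assumption 1, we have $Q^\circ\le\log K-c$ and*

$$Q^\circ\le\inf_\theta Q(\theta)\le Q^\circ+C\Big(2^{\ell_0-L}\log\Lambda+\frac{L\Lambda^2}{m}\Big).$$

**Discussion:** Consider a fixed training set as in Remark 1. At infinite width, the true labels and a random permutation of them have optimal values that differ by $O(2^{-L})$. Thus the value of the convex program carries almost no information about the difficulty of the task once the network is deep.

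### 4.2 The Optimal Features

Suppose that $Q(\theta)\le\inf Q+\delta$, where the infimum is over networks of the same widths. Define

$$\varepsilon_\ell=2^{\ell_0-\ell}\log\Lambda+2^{L-\ell}\Big(\delta+\frac{L\Lambda^2}{m}\Big). \tag{3}$$

This quantity halves at each layer. We call $\ell\ge\ell_0$ a *tunnel layer* if $\varepsilon_\ell\le c_0$.

For a feature $v$, let $\|v\|_\infty$ be its essential supremum norm and $\|v\|_1$ its mean absolute value, both over the data and the positions. Let $\bar v\in\mathbb R^K$ be its vector of class means, also averaged over positions. Channel $j$ has *amplitude* $r_j=\|v_j\|_\infty$ and sign vector $s_j=\operatorname{sign}\bar v_j\in\{\pm1\}^K$, with ties broken arbitrarily.

The regularizer may switch off most channels, which would make plain averages uninformative. We therefore normalize by the total amplitude:

$$M_\ell=\langle r\rangle_\ell,\qquad t_\ell=\max\{t_*,M_\ell\},\qquad \mathsf E_\ell[\,\cdot\,]=\frac{t_\ell}{M_\ell}\langle\cdot\rangle_\ell .$$

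Let $\chi_j=\mathbf 1\{r_j>t_\ell/2\}$ mark the *live* channels. Part (ii) below shows that $\mathsf E_\ell$ gives them total mass close to one.

**Theorem 2.** *Under Assumption 1, there are constants $c_0,C$ such that every tunnel layer satisfies:*

*(i) (Collapse) $\mathsf E_\ell\|v-r\,s(y)\|_1\le C\varepsilon_\ell$.*

*(ii) (Amplitude) $\mathsf E_\ell|r-t_\ell\chi|\le C\sqrt{\varepsilon_\ell}$. Moreover, $t_\ell\le C$, and $t_\ell=t_*$ in all but at most $\lambda^{-1}\log K$ layers.*

*(iii) (Geometry) $\big\|\mathsf E_\ell[\chi\,ss^\top]-G\big\|\le C\sqrt{\varepsilon_\ell}$ and $\mathsf E_\ell[\chi\mathbf 1\{s\notin\mathcal C\}]\le C\sqrt{\varepsilon_\ell}$.*

**Discussion:**

- For a minimizer of the continuous model, the tunnel starts by layer $\ell_0+\log_2\log\Lambda+O(1)$. This bound is independent of the total depth, which agrees with the observations of [5].
- For a fixed task and a minimizer of finite width $m$, the theorem covers those of these layers that lie among the last $\log_2(m/L)-O(1)$.
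- The theorem fixes the second moment of the codes, but not their distribution. The construction in Appendix A works with any set of codes whose second moment is $G$. For $K=8$, the seven nonconstant rows of a normalized Hadamard matrix suffice. Hence near-minimizers can be graftable even when their neurons do not match.

## 5 Neural Network Grafting

For a tunnel layer $\ell$, define the linear readout

$$z_\ell(x)=\frac1{\psi(t_\ell)}\,\mathsf E_\ell\big[\chi\,s\operatorname{avg}h(x)\big]\in\mathbb R^K .$$

The $\ell_1$ norm of its coefficients is at most $C$. Let $\gamma=t_*/\psi(t_*)<1.37$.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\ell$ is a tunnel layer of $\theta$.*

*(a) (Removing the tunnel) We have $\mathbb E\|z_\ell-Ge_y\|\le C\sqrt{\varepsilon_\ell}$. There is a scalar $\beta\in[c,C]$ such that $\mathbb E\|f-\beta Pz_\ell\|\le C\sqrt{\varepsilon_\ell}$.*

*(b) (Grafting) Let $\theta'$ be a network for the same $\mathcal D,\lambda,\lambda_u$ that also satisfies Assumption 1. Its widths and depth $L'$ may differ from those of $\theta$. Let $\ell'$ be one of its tunnel layers. Then the pre-activations of layer $\ell'$ of $\theta'$ can be replaced by linear functions of $z_\ell$, with coefficients bounded by $C$, so that the grafted output $\tilde f$ satisfies*

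$$\mathbb E\|\tilde f-f'\|\le C\gamma^{L'-\ell'}\Big(\sqrt{\varepsilon_\ell}+\sqrt{\varepsilon'_{\ell'}}\Big).$$

*(c) (Error filtering) Perturb layer $\ell$ of $\theta$ in any way such that $|\tilde v_k-v_k|\le\xi r_k$ pointwise, where $0\le\xi\le1/2$. Then for $0\le q\le L-\ell$,*

$$\mathsf E_{\ell+q}\|\tilde v-v\|_1\le C\big(2^{-q}\xi+\gamma^q\sqrt{\varepsilon_\ell}\big).$$

*(d) (Fresh data) Suppose that $(x',y)\sim\mathcal D'$ can be coupled with $(x,y)\sim\mathcal D$ so that $\mathbb E\|x-x'\|_\infty\le\omega$, where $0<\omega\le1$. Then*

$$\mathbb E\|z_\ell(x')-Ge_y\|\le C\big(\sqrt{\varepsilon_\ell}+\omega^{c2^{-\ell}}\big).$$

**Discussion:** Fix the task, and take two networks of depth $L$ with $\delta+L\Lambda^2/m\le2^{-L}$. Since $\gamma<\sqrt2$, part (b) shows that any layer in the upper half of one can be grafted onto any layer in the upper half of the other, with error exponentially small in $L$. This is the counterpart of [1, Section G.1], and part (c) is the counterpart of [1, Fig. 2(c)].

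In part (d), let $\mathcal D$ be a balanced sample from a population $\mathcal D'$ that satisfies Assumption 1. Then $\omega\to0$ as the sample grows. So the readout of a fixed tunnel layer generalizes, uniformly in the total depth.

## 6 Conclusions

For tanh networks on balanced separable tasks, the $\ell_{1,2}$ regularizer forces a geometric convergence of the features to label codes. This yields the tunnel effect, grafting across late layers, and error filtering. The same mechanism makes the optimal value nearly independent of the task.

The experiments of [1] use ReLU and max pooling, which our proof does not cover. We also do not explain their observation that stronger regularization lengthens the tunnel.

# Appendix

The appendix has three parts.

1. Section A bounds the signal that a layer can transmit and constructs a matching network.
2. Section B analyzes near-equality in these bounds.
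3. Section C constructs the graft and follows its error to the output.

## A Proof for Theorem 1

Let $T=\max\{t_*,\sqrt{\lambda^{-1}\log K}\}$. The function $H$ is increasing and satisfies $H(M)\le\min\{1,M\}$. In particular, $A_\ell\le\sqrt{R_\ell}$. We need three lemmas.

**Lemma 1.** *Let $r\ge0$ have average $M$, and let $t=\max\{t_*,M\}$. Then $\langle\psi(r)^2\rangle\le H(M)$. If $M\le T$, then*

$$\langle\psi(r)^2\rangle\le H(M)-c\,\big\langle\min\{r,(r-t)^2\}\big\rangle .$$

*Proof.* The second derivative of $\psi^2$ is positive on $[0,t_0)$ and negative on $(t_0,\infty)$, where $\psi(t_0)^2=1/3$ and $t_0<t_*$. Let $g$ be the tangent line of $\psi^2$ at $t$, minus $\psi^2$.

On $[t_0,\infty)$, the function $g$ is strictly convex, has a nondegenerate zero at $t$, and grows linearly at infinity. On $[0,t_0]$ it is concave, with $g(t_0)>0$. Also $g(0)\ge0$, because $\sinh2t\ge4t$. Hence $g\ge0$, and $g(r)\ge c\min\{r,(r-t)^2\}$ uniformly for $t\in[t_*,T]$.

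The tangent at $t_*$ passes through the origin, so in both cases the tangent line takes the value $H(M)$ at $M$. Averaging over $r$ finishes the proof. $\square$

Call a seminorm on features *admissible above layer $i$* if $\|\psi(v)\|\le\psi(\|v\|)$, and $\|Sv\|\le\|v\|$ for all $S\in\mathcal S_\ell$ with $\ell>i$. The norm $\|\cdot\|_\infty$ is admissible above layer $0$. To detect collapse we use

$$\|v\|_\circ=\tfrac34\|v\|_\infty+\tfrac14\max_{s\in\{\pm1\}^K}\mathbb E[s(y)v],$$

where $\mathbb E$ also averages over positions. For a channel with amplitude $r$ and sign vector $s$, we have $|v-rs(y)|=r-s(y)v$. Therefore

$$\|v-rs(y)\|_1=4\big(\|v\|_\infty-\|v\|_\circ\big). \tag{4}$$

**Lemma 2.** *The norm $\|\cdot\|_\circ$ is admissible above layer $\ell_0$. Moreover, $\|P\bar h\|_2\le\kappa\|h\|_\circ$ for every feature $h$.*

*Proof.* The maps above layer $\ell_0$ preserve class means, so they do not increase $\|\cdot\|_\circ$. Since $\psi'$ is even and decreasing on $[0,\infty)$,

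$$|\psi(p)-\psi(p')|\le2\psi(|p-p'|/2). \tag{5}$$

For $|p|\le r$, this gives $\psi(r)+\psi(p)\le2\psi(\frac{r+p}2)$. Concavity on $[0,\infty)$ then gives $\frac34\psi(r)+\frac14\psi(p)\le\psi(\frac{3r+p}4)$. Take $r=\|v\|_\infty$ and $p=s(y)v$, apply Jensen's inequality, and maximize over $s$. This proves admissibility.

For the second claim, scale so that $\|h\|_\infty=1$. We must show that $\|Pz\|_2\le\kappa\big(\frac34+\frac1{4K}\sum_y|z_y|\big)$ on $[-1,1]^K$. In each orthant the left side is convex and the right side is affine, so it suffices to check $z\in\{0,\pm1\}^K$. If $z$ has no zero entry, the claim is the definition of $\kappa$. If it has $q\ge1$ zero entries, the square of the right side is at least

$$\Big(K-\frac1K\Big)\Big(1-\frac q{2K}\Big)\ge K-\frac1K-\frac q2\ge K-q\ge\|Pz\|_2^2 .\qquad\square$$

The next lemma is the source of the rate $1/2$.

**Lemma 3.** *Let the budgets be positive, with $\lambda\sum_{\ell\le L}R_\ell\le\log K$. Let $1\le i\le\ell\le L+1$ and $0<M\le A_i$, and put $M'=\Phi_{\ell-1}\circ\cdots\circ\Phi_i(M)$. Then*

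$$c\,2^{i-\ell}\log\frac{A_i}M\le\log\frac{A_\ell}{M'}\le2^{i-\ell}\log\frac{A_i}M .$$

*Proof.* The derivative of $\log\Phi_k(M)$ with respect to $\log M$ equals $1/2$ for $M\le t_*$. For $M\ge t_*$ it equals $2M/\sinh2M\le1/2$. Only arguments $M\le A_k\le\sqrt{R_k}\le T$ occur, so the derivative is always at least $c$. It can differ from $1/2$ only when $R_k>1$, which happens in at most $\lambda^{-1}\log K$ layers. The chain rule gives the claim. $\square$

*Proof of Theorem 1.* **(1) Lower bound.** Let $R_\ell$ be the layer costs of an arbitrary network. Take a seminorm admissible above a layer $\ell$ with $1\le\ell<L$. The triangle inequality, Cauchy–Schwarz and Lemma 1 give

$$\langle\|v\|\rangle_{\ell+1}\le\big\langle a\,\psi(\|v\|)\big\rangle_\ell\le\Phi_\ell\big(\langle\|v\|\rangle_\ell\big). \tag{6}$$

Also $M_1\le\langle a\rangle_0\le A_1$. Hence $M_\ell\le A_\ell$ for all $\ell$.

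Put $U=\kappa^{-1}\langle u^\top P\bar h\rangle_L$. By Lemma 2, (6) also holds for $\ell=L$ with $U$ on the left, for both $\|\cdot\|_\circ$ and $\|\cdot\|_\infty$. Thus $U\le A_{L+1}$.

Consider the mean margins $\mu_{yy'}=\mathbb E[f_y-f_{y'}\mid y]$ for $y\ne y'$. Their average is $\bar\mu=\kappa U/(K-1)$. By Jensen's inequality,

$$J\ge\frac1K\sum_y\log\Big(1+\sum_{y'\ne y}e^{-\mu_{yy'}}\Big)\ge\Psi(U). \tag{7}$$

The second inequality holds because the middle expression is convex in $\mu$, and its gradient at the constant vector $\bar\mu$ has equal entries. Since $\Psi$ is decreasing, $Q(\theta)\ge Q^\circ$.

**(2) The zero network is not optimal.** Let $b_*=t_*/\psi(t_*)^2<1.72$. For small $U>0$, set $\rho=U\sqrt{\lambda_u/(4\lambda)}\le t_*$. Choose the budgets so that $A_\ell=\rho2^{\ell-L}$ for $\ell\le L$ and $A_{L+1}=U$. Then $R_\ell\le2b_*A_\ell$ for $\ell\le L$, and $R_{L+1}=b_*U^2/\rho$. The total penalty is at most $4b_*\sqrt{\lambda\lambda_u}\,U$.

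On the other hand, $\Psi(0)=\log K$ and $\Psi'(0)=-\kappa/K$. By Assumption 1,

$$16b_*^2\lambda\lambda_u<\frac{0.8}K<\frac{\kappa^2}{K^2}.$$

A small fixed $U$ therefore gives $Q^\circ\le\log K-c$ for every $L$.

**(3) A matching network with weighted channels.** Fix budgets attaining $Q^\circ$. By step (2), they are positive and satisfy the hypothesis of Lemma 3, and $A_{L+1}\le C$.

We first let hidden channels have masses $p_k>0$, with total mass at most one in each layer. Input channels keep mass $1/m^{(0)}$. Write $v_j=\sum_{k,S}W_{jkS}Sh_k$, and define the *usage* of channel $k$ by $\nu_k=\sum_{j,S}p_j|W_{jkS}|$. In layer $L$, let $\nu_k$ be the norm of the coefficient of $\operatorname{avg}h_k$ in $f$. The cost of the next layer is $\sum_k\nu_k^2/p_k$. This agrees with (1) when $p_k$ is the fraction of channels that are copies of $k$, and all remaining channels have zero weights.

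Define

$$\hat A_{\ell_0}=A_{\ell_0}/\Lambda,\qquad\hat A_{\ell+1}=\Phi_\ell(\hat A_\ell),\qquad\hat t_\ell=\max\{t_*,\hat A_\ell\}\le T\quad(\ell_0\le\ell\le L).$$

Each layer $\ell\ge\ell_0$ has one channel for every code $s$, with mass $\hat A_\ell/(\hat t_\ell|\mathcal C|)$. In layer $\ell_0$, this channel is $\hat t_{\ell_0}v_s$, where $v_s$ comes from Assumption 1. With any $S\in\mathcal S_{\ell+1}$, continue by

$$v_s^{(\ell+1)}=\frac{\hat t_{\ell+1}}{\psi(\hat t_\ell)}Sh_s^{(\ell)},\qquad f=\frac{\hat A_{L+1}}{\kappa\psi(\hat t_L)|\mathcal C|}\sum_{s\in\mathcal C}Ps\operatorname{avg}h_s^{(L)} .$$

For $\ell_0\le\ell\le L$, the cost of layer $\ell+1$ is $\hat A_{\ell+1}^2/H(\hat A_\ell)=R_{\ell+1}$. By induction, $s(y)v_s^{(\ell)}\ge\hat t_\ell$. Since $1-s(y)s(y')\ge0$, every margin satisfies

$$f_y-f_{y'}\ge\frac{\hat A_{L+1}}\kappa(1-G_{yy'})=\frac{\kappa\hat A_{L+1}}{K-1}.$$

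Lemma 3 now gives

$$J\le\Psi(\hat A_{L+1})\le\Psi(A_{L+1})+C2^{\ell_0-L}\log\Lambda .$$

Below layer $\ell_0$ we use the separating network, with unused channels deleted. Going downward, give layer $\ell$ the total mass $H(A_\ell)/\Lambda\le A_\ell/\Lambda$, divided in proportion to usage. The total usage of layer $\ell$ is at most $BA_{\ell+1}/\Lambda$. Hence layer $\ell+1$ costs at most

$$\frac{(BA_{\ell+1}/\Lambda)^2}{H(A_\ell)/\Lambda}=\frac{B^2}\Lambda R_{\ell+1}\le R_{\ell+1}.$$

The first layer costs at most $n(BA_1/\Lambda)^2\le R_1$.

**(4) Rounding to the given widths.** We may assume $m\ge4n$, since otherwise the claimed bound follows from $\inf Q\le\log K$. Put $\eta=2n/m$. Replace each hidden mass by a multiple $p_k'$ of $1/m^{(\ell)}$ with

$$(1-\eta)p_k+\tfrac1m\le p_k'\le(1-\eta)p_k+\tfrac2m .$$

The new masses sum to at most one, so they can be realized by copying channels. The unchanged input masses also satisfy the left inequality. We keep $W$ and the output coefficients fixed, so the function does not change.

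Below layer $L$, the new usage is at most $(1-\eta)\nu_k+2o_k/m$. Here $o_k=\sum_{j,S}|W_{jkS}|$ and $\sum_ko_k\le CnB$. By the inequality $\frac{(x_1+x_2)^2}{y_1+y_2}\le\frac{x_1^2}{y_1}+\frac{x_2^2}{y_2}$, each hidden cost increases by at most

$$\frac4m\sum_ko_k^2\le\frac{C\Lambda^2}m.$$

The output cost grows by a factor of at most $(1-\eta)^{-1}$. Summing over the layers proves the upper bound. $\square$

## B Proof for Theorem 2

Let $R_\ell$ be the layer costs of $\theta$, and define $A_\ell$ by (2). Every layer above a tunnel layer is again a tunnel layer.

**(1) All bounds are nearly tight.** Theorem 1 gives $Q(\theta)\le Q^\circ+C\varepsilon_L$. If $c_0$ is small, this is at most $\log K-c$. Then (7) gives $c\le U\le A_{L+1}\le C$, so all budgets are positive and Lemma 3 applies. Since $M_\ell\le\sqrt{R_\ell}$, we have $t_\ell\le T$, and $t_\ell=t_*$ unless $R_\ell>1$. This proves the last sentence of (ii).

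Using the costs of $\theta$ as budgets in the definition of $Q^\circ$, we get

$$\Psi(A_{L+1})\le\Psi(U)\le J\le\Psi(A_{L+1})+C\varepsilon_L. \tag{8}$$

On $[c,C]$ we have $|\Psi'|\ge c$, so $\log(A_{L+1}/U)\le C\varepsilon_L$.

Put $M_\ell^\circ=\langle\|v\|_\circ\rangle_\ell$. By (6), $U\le\Phi_L\circ\cdots\circ\Phi_\ell(M^\circ_\ell)$. The lower bound of Lemma 3 therefore gives $\log(A_\ell/M_\ell^\circ)\le C2^{L-\ell}\varepsilon_L=C\varepsilon_\ell$. Hence

$$(1-C\varepsilon_\ell)A_\ell\le M_\ell^\circ\le M_\ell\le A_\ell. \tag{9}$$

Together with (4), this proves (i).

**(2) Amplitudes.** Fix a tunnel layer. Abbreviate $t=t_\ell$, $\varepsilon=\varepsilon_\ell$ and $\mathsf E=\mathsf E_\ell$, and set $M_{L+1}=U$. Define

$$Z=\Phi_\ell(M_\ell),\qquad\alpha=\sqrt{R_{\ell+1}t/M_\ell},\qquad b=\frac a\alpha,\qquad\phi=\frac{\psi(r)}{\psi(t)} .$$

Then $\mathsf Eb^2=1$, and $\mathsf E\phi^2\le1$ by Lemma 1. For any quantity $X$ attached to the channels,

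$$\langle aX\rangle_\ell=\frac Z{\psi(t)}\,\mathsf E[bX]. \tag{10}$$

By (6) and step (1),

$$(1-C\varepsilon)Z\le M_{\ell+1}\le Z\,\mathsf E[b\phi]\le Z. \tag{11}$$

Thus $\mathsf E(b-\phi)^2\le C\varepsilon$, and $\mathsf E\phi^2\ge2\mathsf E[b\phi]-1\ge1-C\varepsilon$. Lemma 1 now gives

$$\mathsf E\min\{r,(r-t)^2\}\le C\varepsilon .$$

On channels with $\chi=0$, this minimum is at least $cr$. On live channels, $|r-t|\le r$, and $\mathsf E\chi\le2$ because $\mathsf Er=t$. We split the live channels according to which term attains the minimum, and use Cauchy–Schwarz where it is $(r-t)^2$. This proves (ii), and hence $|\mathsf E\chi-1|\le C\sqrt\varepsilon$.

We also have $(\phi-\chi)^2\le C\min\{r,(r-t)^2\}$. Moreover, the quantity $d=\|h-\psi(r)s(y)\|_1$ is at most $\min\{2,\|v-rs(y)\|_1\}$. Combining these facts with (i),

$$\mathsf E(\phi-\chi)^2+\mathsf E(b-\chi)^2+\mathsf E\,d^2+\mathsf E\Big\|\frac h{\psi(t)}-\chi s(y)\Big\|_1^2\le C\varepsilon. \tag{12}$$

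**(3) Adjacent layers have nearly the same geometry.** Let $\Sigma_\ell=\mathsf E_\ell[\chi ss^\top]$ and $\ell<L$. Give each edge $(j,k,S)$ between layers $\ell+1$ and $\ell$ the mass

$$\frac{|w_{jkS}|\,\psi(r_k)}{m^{(\ell+1)}m^{(\ell)}} .$$

The total mass is $Z\,\mathsf E[b\phi]\le Z$. Let $Z_{\rm bad}$ be the mass of the edges with $s_j\ne\pm s_k$. On these edges, $|s_j^\top s_k|\le K-2$.

Expand $\mathbb E[s_j(y)v_j]$ over the incoming edges of $j$, and use that each $S$ preserves spatial averages. This gives

$$\big\langle\mathbb E[s(y)v]\big\rangle_{\ell+1}\le Z-\frac2KZ_{\rm bad}+\langle ad\rangle_\ell .$$

The left side equals $4M^\circ_{\ell+1}-3M_{\ell+1}$, which is at least $(1-C\varepsilon)Z$ by (9) and (11). The last term is at most $CZ\sqrt\varepsilon$ by (10), (12) and Cauchy–Schwarz. Hence $Z_{\rm bad}\le CZ\sqrt\varepsilon$.

Put $\rho_j=\frac1{m^{(\ell)}}\sum_{k,S}|w_{jkS}|\psi(r_k)$. Then

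$$\rho_j\ge r_j,\qquad\langle\rho-r\rangle_{\ell+1}\le C\varepsilon Z. \tag{13}$$

The sum of $s_js_j^\top$ against the edge masses is $\langle\rho\,ss^\top\rangle_{\ell+1}$. By (13), (11) and (ii), it equals $Z(\Sigma_{\ell+1}+O(\sqrt\varepsilon))$. The sum of $s_ks_k^\top$ is $Z\,\mathsf E[b\phi\,ss^\top]$, which equals $Z(\Sigma_\ell+O(\sqrt\varepsilon))$ by (12). The two sums differ only on bad edges, so $\|\Sigma_{\ell+1}-\Sigma_\ell\|\le C\sqrt{\varepsilon_\ell}$. Summing the geometric series gives

$$\|\Sigma_\ell-\Sigma_L\|\le C\sqrt{\varepsilon_\ell}. \tag{14}$$

**(4) The last layer.** Take $\ell=L$, so that $c\le Z\le C$. The vectors $u/\alpha$ and $P\bar h/(\kappa\psi(t))$ have mean squared norm at most one under $\mathsf E$. Their mean inner product is $U/Z\ge1-C\varepsilon$. Together with (12), this gives

$$\mathsf E\big\|u/\alpha-\chi Ps/\kappa\big\|^2\le C\varepsilon .$$

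Since $f=Z\,\mathsf E[(u/\alpha)\operatorname{avg}h/\psi(t)]$, Cauchy–Schwarz and (12) yield

$$\mathbb E\Big\|f-\frac Z\kappa P\Sigma_Le_y\Big\|\le C\sqrt\varepsilon. \tag{15}$$

The diagonal entries of $\Sigma_L$ equal $\mathsf E\chi=1+O(\sqrt\varepsilon)$. Hence

$$\mu_{yy'}=\frac Z\kappa\big(1-(\Sigma_L)_{yy'}\big)+O(\sqrt\varepsilon).$$

The middle expression of (7) has a positive definite Hessian, and the margins are bounded because $\|f\|\le\sqrt{R_{L+1}}\le C$. That expression therefore exceeds $\Psi(U)$ by at least $c\sum_{y\ne y'}(\mu_{yy'}-\bar\mu)^2$. By (8),

$$\mu_{yy'}=\frac{\kappa U}{K-1}+O(\sqrt\varepsilon).$$

Comparing the two formulas and using (11) gives $\|\Sigma_L-G\|\le C\sqrt{\varepsilon_L}$. With (14), this proves the first claim of (iii).

Finally, $(\mathbf 1^\top s)^2-\mathbf 1^\top G\mathbf 1$ vanishes on codes and is at least one on all other sign vectors. Multiplying by $\chi$ and applying $\mathsf E_\ell$ gives $O(\sqrt{\varepsilon_\ell})$ by the first claim. This proves the second. $\square$

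## C Proof for Theorem 3

We first follow a perturbation through one layer.

**Lemma 4.** *Let $\ell$ be a tunnel layer. Suppose that its pre-activations are changed so that $|\tilde v_k-v_k|\le\xi r_k+\zeta_k$ pointwise, where $\xi\in[0,1/2]$ and the $\zeta_k$ are nonnegative functions. If $\ell<L$, a bound of the same form holds in layer $\ell+1$, with*

$$\xi^+=1-\frac{\psi((1-\xi)t_\ell)}{\psi(t_\ell)}\le\xi,\qquad\mathsf E_{\ell+1}\|\zeta^+\|_1\le(1+C\varepsilon_\ell)\frac{t_{\ell+1}}{\psi(t_\ell)}\mathsf E_\ell\|\zeta\|_1+C\sqrt{\varepsilon_\ell}.$$

*If $\ell=L$, then $\mathbb E\|\tilde f-f\|\le C(\xi+\mathsf E_L\|\zeta\|_1+\sqrt{\varepsilon_L})$.*

*Proof.* We use the notation of Section B. The function $\psi$ is odd, 1-Lipschitz, and concave on $[0,\infty)$. This gives $\xi^+\le\xi$ and

$$|\tilde h-h|\le\psi(r)-\psi((1-\xi)r)+2|v-rs(y)|+\zeta .$$

The function $r\mapsto(1-\xi^+)\psi(r)-\psi((1-\xi)r)$ is 2-Lipschitz and vanishes at $0$ and at $t$. Therefore $|\tilde h-h|\le\xi^+\psi(r)+g$, where

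$$g=\min\big\{2,\ \zeta+2|v-rs(y)|+2|r-t\chi|\big\}.$$

We have $(b-1)_+\le\chi|b-\chi|+(b-\chi)^2$. So Theorem 2 and (12) give

$$\mathsf E[b\|g\|_1]\le\mathsf E\|g\|_1+2\mathsf E(b-1)_+\le\mathsf E\|\zeta\|_1+C\sqrt\varepsilon .$$

In the next layer we may take

$$\zeta_j^+=\rho_j-r_j+\frac1{m^{(\ell)}}\sum_{k,S}|w_{jkS}|\,Sg_k .$$

By (10) and (13), $\langle\|\zeta^+\|_1\rangle_{\ell+1}\le C\varepsilon Z+\frac Z{\psi(t)}\mathsf E[b\|g\|_1]$. Multiplying by $t_{\ell+1}/M_{\ell+1}$ and using (11) proves the first claim. For $\ell=L$, apply the same estimates to $\mathbb E\|\tilde f-f\|\le\langle a\|\tilde h-h\|_1\rangle_L$. $\square$

All but $C$ of the $t_\ell$ equal $t_*$, and the $\varepsilon_\ell$ of the tunnel layers sum to at most $2c_0$. Hence $q$ applications of Lemma 4 give

$$\mathsf E_{\ell+q}\|\zeta\|_1\le C\gamma^q\big(\mathsf E_\ell\|\zeta\|_1+\sqrt{\varepsilon_\ell}\big). \tag{16}$$

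*Proof of Theorem 3.* **(a)** By (12), $\mathbb E\|z_\ell-\Sigma_\ell e_y\|\le C\sqrt{\varepsilon_\ell}$. Theorem 2(iii) gives the first claim. The second follows from (15), with $\beta=\Phi_L(M_L)/\kappa$.

**(b)** Let $G^+$ be the pseudoinverse of $G$. For each channel $j$ in layer $\ell'$ of $\theta'$, define, at every position,

$$\tilde v_j=t'_{\ell'}\,\chi_j'\,(G^+s_j')^\top z_\ell .$$

Every code $s$ lies in the range of $G$, so $(G^+s)^\top Ge_y=s(y)$. Part (a) for $\theta$ and Theorem 2 for $\theta'$ give

$$\mathsf E'_{\ell'}\|\tilde v-v'\|_1\le C\Big(\sqrt{\varepsilon_\ell}+\sqrt{\varepsilon'_{\ell'}}\Big).$$

Now apply (16) and the last claim of Lemma 4 to $\theta'$, with $\xi=0$ and $\zeta=|\tilde v-v'|$.

**(c)** Start from $\zeta=0$. By (16), it remains to show that $q$ steps reduce $\xi$ to at most $C2^{-q}\xi$. Since $t\psi'(t)/\psi(t)$ is decreasing and $t_\ell\ge t_*$,

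$$\xi^+\le\Xi(\xi):=1-\frac{\psi((1-\xi)t_*)}{\psi(t_*)} .$$

The function $\Xi$ is smooth and convex on $[0,1/2]$, with $\Xi(0)=0$, $\Xi'(0)=1/2$ and $\Xi(1/2)<0.4$. Thus $\Xi(\xi)\le0.8\,\xi$ and $\Xi(\xi)\le\frac\xi2(1+C\xi)$ on this interval. The first bound makes the iterates summable. The second then bounds the $q$-th iterate by $C2^{-q}\xi$.

**(d)** Using the coupling, let $\|v\|_*$ be half the expected maximum over positions of $|v(x)-v(x')|$. By (5) and Jensen's inequality, this seminorm is admissible above layer $0$. It satisfies $\langle\|v\|_*\rangle_1\le\omega A_1$. By (6) and Lemma 3,

$$\langle\|v\|_*\rangle_\ell\le A_\ell\,\omega^{c2^{-\ell}} .$$

By (9), $A_\ell\le CM_\ell$. Hence $\mathbb E\|z_\ell(x)-z_\ell(x')\|\le C\omega^{c2^{-\ell}}$, and part (a) completes the proof. $\square$
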